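# The Size of Conic Formulations of Weighted Eigenvalue Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known semidefinite formulation of a convex weighted sum of the eigenvalues of an $n\times n$ symmetric matrix has size of order $nr$, where $r$ is the number of distinct weights. We give an exact formulation of size $n\,r^{1/2+o(1)}$. For certain rapidly decreasing weights, every exact formulation over a symmetric cone is shown to have rank $\Omega(n\sqrt r)$, so the exponent is optimal in the worst case. Finally, we prove that the least rank of an exact formulation of the joint epigraph of all the partial sums of ordered eigenvalues is $\Theta(n^2)$.

**Key words.** Eigenvalue optimization, semidefinite programming, second-order cone programming, symmetric cone, extended formulation.

## 1 Introduction

Linear, second-order cone and semidefinite programs (LP, SOCP, SDP) are all programs over symmetric cones. If the cone has rank $\rho$, primal-dual path following from a well centered point reduces the duality gap by a factor $\epsilon$ in $O(\sqrt\rho\,\log(1/\epsilon))$ iterations [20]. A linear inequality contributes 1 to the rank, a second-order cone of any dimension at most 2, and a semidefinite block its order.

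The Q method of Alizadeh, Haeberly and Overton [2], carried over to SOCP by Alizadeh and Xia [3], views such a program as a problem in ordered eigenvalues together with an orthogonal frame. This suggests asking what a linear constraint on the ordered eigenvalues costs. The basic function is
$$f_{\mathbf m}(Y)=m_1\lambda_1(Y)+\dots+m_n\lambda_n(Y),\qquad m_1\ge\dots\ge m_n .$$

The sum $\sigma_k(Y)$ of the $k$ largest eigenvalues has a formulation of rank $O(n)$; see [1, 21]. Alizadeh [1] formulated $f_{\mathbf m}$ with one such construction for each decrease of the weights. For $r$ distinct weights the rank is of order $nr$. Ben-Tal and Nemirovski [6, §4.2] and Sanyal and Saunderson [22] treat general convex eigenvalue constraints by bounding all the $\sigma_k$ at once, with rank of order $n^2$.

To our knowledge these orders have not been improved. The general lower bounds from dimension and chains of faces (see [14]) are only linear in $n$. For diagonal matrices, Goemans [15] showed that $O(n\log n)$ inequalities suffice.

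We prove the following about exact formulations over symmetric cones.

1. For all weights, $f_{\mathbf m}$ can be written with one semidefinite block of order $n\,r^{1/2+o(1)}$ (Theorem 3.1). The factor $\sqrt{nr}$ in the iteration bound becomes $\sqrt n\,r^{1/4+o(1)}$.
2. For $3\le r\le n$ and $n\ge6$, some weights with at most $r$ distinct values need rank at least $n\sqrt r/300$ (Corollary 5.1). So the worst case over all weights is $n^{3/2+o(1)}$, and Goemans's theorem has no matrix analogue.
3. The joint epigraph of $\sigma_1,\dots,\sigma_n$ needs rank $\Omega(n^2)$, and so do some systems of $O(n)$ weighted eigenvalue inequalities (Theorem 6.1, Corollary 6.1). Hence the general constructions of [6, 22] have optimal order.

These results concern the rank. We do not claim a better total running time, and the lower bounds do not cover approximate formulations or barriers on nonsymmetric cones.

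The lower bounds start from the factorization theorem of [17]. We then put primal and dual matrices in a common frame $Q$ and differentiate along $Qe^{\theta S}$, as the Q method does. Generic smoothness of a formulation was used by Scheiderer [23], block triangular rank arguments appear in [13], and Fawzi [12] exploited the one-dimensional faces of second-order cones. The tools for the upper bound are credited where they are used.

The rest of the paper has six parts. In §2, we collect the basic tools. In §3, we give the new formulation, and in §4 we construct its coefficients. The lower bound for fixed weights is in §5, and that for the joint epigraph is in §6. In §7, we conclude. A combinatorial lemma is proved in the Appendix.

### Notations

$\mathbb S^n$ is the space of real symmetric matrices of order $n$, with the trace inner product. Eigenvalues are in nonincreasing order. $\|\cdot\|$ is the Euclidean or Frobenius norm, $\circ$ is the entrywise product, and logarithms are to base 2. Semicolons concatenate columns. Projectors are orthogonal, and $P_k$ projects onto the first $k$ coordinates. We write $[\![\cdot]\!]$ for the indicator of a statement.

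A *formulation of rank $\rho$* of a convex set $C$ is a representation
$$C=\{\mathbf y:\ (\mathbf y,\mathbf z)\in\mathcal L\ \text{ for some }\mathbf z\in\mathcal K\},$$
where $\mathcal L$ is an affine subspace and $\mathcal K$ is a symmetric cone of rank $\rho$. Free variables and linear equations are absorbed in $\mathcal L$. A formulation of a function is a formulation of its epigraph.

## 2 Basic Properties

We recall the known formulation in §§2.1 and prepare the lower bounds in §§2.2.

### 2.1 The Known Formulation

By Ky Fan's theorem,
$$\sigma_k(Y)=\max_{P}\,\langle P,Y\rangle,\qquad f_{\mathbf m}(Y)=\max_{Q\in O(n)}\langle Q\operatorname{Diag}(\mathbf m)Q^T,Y\rangle, \tag{1}$$
where $P$ ranges over the projectors of rank $k$. Moreover, $\sigma_k(Y)\le\tau$ iff there are $t$ and $Z$ with
$$Z\succeq0,\qquad Z+tI-Y\succeq0,\qquad kt+\operatorname{tr}Z\le\tau. \tag{2}$$
Since $f_{\mathbf m}=\sum_{k<n}(m_k-m_{k+1})\sigma_k+m_n\operatorname{tr}$, it can be formulated with $r-1$ copies of (2).

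### 2.2 Factorizations in a Moving Frame

The next proposition is one direction of the theorem in [17].

**Proposition 2.1** *Let $C$ have a formulation of rank $\rho$. Let $\mathcal F$ be the set of affine functions whose minimum over $C$ is attained and equals zero. There are semialgebraic maps $a$ on $\mathcal F$ and $b$ on $C$, with values in a symmetric cone of rank at most $\rho$, such that*
$$\varphi(\mathbf y)=\langle a(\varphi),b(\mathbf y)\rangle\qquad(\varphi\in\mathcal F,\ \mathbf y\in C).$$

**Proof:** Replace $\mathcal K$ by its smallest face containing all the feasible $\mathbf z$, and restrict $\mathbf z$ to the span of this face. The face is a symmetric cone of rank at most $\rho$, and Slater's condition now holds.

By conic duality, for each $\varphi\in\mathcal F$ there is $a\in\mathcal K$ with $\varphi(\mathbf y)=\langle a,\mathbf z\rangle$ on $\mathcal L$. Let $b(\mathbf y)$ be a feasible $\mathbf z$ for $\mathbf y$. Both choices are made from semialgebraic families of nonempty sets, so they can be made semialgebraic [7]. ■

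By the classification in [11], a symmetric cone is an orthogonal product of

- real, complex or quaternionic semidefinite cones;
- second-order cones, each of rank 2;
- exceptional cones, each of rank 3 and dimension 27.

Let $\rho_M,\rho_L,\rho_E$ be the total ranks of the three kinds. We embed all the factors of the first kind isometrically in one real semidefinite cone of order $d\le4\rho_M$, called the *matrix factor*. We write the components of $a$ and $b$ in it as $\alpha^2$ and $\beta^2$, with $\alpha,\beta\succeq0$.

In §§5 and 6, we choose finitely many points and inequalities, each inequality being tight at each point, and conjugate them all by $Q\in O(n)$. This gives finitely many semialgebraic maps $a(Q)$, $b(Q)$ that satisfy $\langle a(Q),b(Q)\rangle=0$ in every factor. These maps and the square roots $\alpha,\beta$ are $C^2$ on a dense open subset of $O(n)$ [7]. We always work at a fixed point $Q$ of this subset.

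For skew-symmetric $S$, let
$$(\partial_S\phi)(Q)=\frac{d}{d\theta}\,\phi(Qe^{\theta S})\Big|_{\theta=0}.$$
Then $\partial_S\partial_{S'}-\partial_{S'}\partial_S=\partial_{SS'-S'S}$. For a pair $a,b$, define the *curvature* of a factor as the quadratic form
$$\kappa(S)=\tfrac12\langle a,\partial_S^2b\rangle,$$
computed from the components in that factor. The sum of the curvatures of all the factors is the coefficient of $\theta^2$ in $\langle a(Q),b(Qe^{\theta S})\rangle$.

**Lemma 2.1** *The following hold in each factor.*

1. *If $a_0$ is in the cone and orthogonal to $b(Q)$, then $\langle a_0,\partial_S^2b(Q)\rangle\ge0$. In particular, $\kappa\ge0$.*
2. *$\kappa(S)=-\frac12\langle\partial_Sa,\partial_Sb\rangle$. If $a(Q)=0$ or $b(Q)=0$, then $\kappa=0$.*
3. *In the matrix factor, $\alpha\beta=0$ and $\kappa(S)=\|\alpha\,\partial_S\beta\|^2$.*

**Proof:** The function $\theta\mapsto\langle a_0,b(Qe^{\theta S})\rangle$ is nonnegative and vanishes at 0. This gives 1.

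It also shows that $\langle a,\partial_Sb\rangle$ vanishes identically. Differentiating this identity gives the formula in 2. A differentiable map into a pointed cone has zero derivative wherever it vanishes, which gives the rest of 2.

Finally, $\operatorname{tr}(\alpha^2\beta^2)=0$ implies $\alpha\beta=0$. Expanding $\partial_S^2(\beta^2)$ then gives 3. ■

## 3 The New Formulation

In this section, we show how one small semidefinite block can generate $r$ slack matrices of order $n$.

Let $s_1>\dots>s_r$ be the distinct weights, with multiplicities $n_1,\dots,n_r$. The coefficients of the formulation come from the following proposition, which is proved in §4.

**Proposition 3.1** *Let $r\ge3$ and $g=\lceil\sqrt r\,\rceil$. For any real $s_1>\dots>s_r$, there are positive semidefinite $W_1,\dots,W_r\in\mathbb S^D$ and $V_1,\dots,V_r\in\mathbb R^{D\times g}$ such that*
$$V_k^TW_iV_k=|s_i-s_k|\,I_g\qquad(i,k=1,\dots,r). \tag{3}$$
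*Here $D\le\sqrt r\cdot2^{O((\log r)^{2/3}\log\log r)}$, with an absolute implied constant.*

**Theorem 3.1** *Let $\mathbf m\in\mathbb R^n$ be nonincreasing, with $r\ge3$ distinct entries. There are an integer*
$$d_0\le n\sqrt r\cdot2^{O((\log r)^{2/3}\log\log r)}$$
*and linear maps $\Phi_1,\dots,\Phi_r:\mathbb S^{d_0}\to\mathbb S^n$ such that, for every $Y\in\mathbb S^n$,*
$$\begin{array}{lll} f_{\mathbf m}(Y)=&\min&\operatorname{tr}U+\sum_in_iz_i\\ &\text{s.t.}&U+z_iI-s_iY=\Phi_i(Z)\quad(i=1,\dots,r),\\ &&Z\succeq0,\quad U\in\mathbb S^n,\quad\mathbf z\in\mathbb R^r.\end{array} \tag{4}$$
*The minimum is attained. Hence $f_{\mathbf m}$ has a semidefinite formulation of rank $d_0+1$.*

**Proof:** Let $p=\lceil n/g\rceil$. Split the columns of $I_n$ into blocks $J_1,\dots,J_p\in\mathbb R^{n\times g}$, padding the last with zero columns. Then $\sum_tJ_tJ_t^T=I$.

Let $d_0=nD+rp\le nD+n\sqrt r+r$. Regard a vector $\zeta\in\mathbb R^{d_0}$ as a pair $(E,c)$ with $E\in\mathbb R^{n\times D}$ and $c\in\mathbb R^{r\times p}$. Put
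$$\Gamma_i(\zeta)=\Big(E+\sum_{k\ge i}\sum_{t=1}^pc_{kt}J_tV_k^T\Big)W_i^{1/2}.$$
Since $\Gamma_i$ is linear, there is a unique linear map $\Phi_i$ with $\Phi_i(\zeta\zeta^T)=\Gamma_i(\zeta)\Gamma_i(\zeta)^T$. It maps positive semidefinite matrices to positive semidefinite matrices.

First we show that every feasible value is at least $f_{\mathbf m}(Y)$. Group an ordered orthonormal eigenbasis of $Y$ into projectors $\Pi_1,\dots,\Pi_r$ of ranks $n_1,\dots,n_r$. A feasible point satisfies $s_iY\preceq U+z_iI$, so
$$f_{\mathbf m}(Y)=\sum_i\langle\Pi_i,s_iY\rangle\le\operatorname{tr}U+\sum_in_iz_i .$$

Next we attain this value when $Y=P$ is a projector of rank $j\ge1$. Choose $k$ with $m_j=s_k$. For $t=1,\dots,p$, let $\zeta_t$ have $E=-PJ_tV_k^T$, $c_{kt}=1$, and all other entries of $c$ zero. Then
$$\Gamma_i(\zeta_t)=\big([\![i\le k]\!]I-P\big)J_tV_k^TW_i^{1/2}.$$
For $Z=\sum_t\zeta_t\zeta_t^T$, equation (3) gives
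$$\Phi_i(Z)=|s_i-s_k|\big([\![i\le k]\!]I-P\big)^2=(s_i-s_k)_+I+s_kP-s_iP .$$
So $U=s_kP$ and $z_i=(s_i-s_k)_+$ are feasible. Their value is
$$js_k+\sum_in_i(s_i-s_k)_+=m_1+\dots+m_j=f_{\mathbf m}(P).$$

For $Y=tI$ with $t\in\mathbb R$, take $U=0$, $Z=0$ and $z_i=ts_i$.

A general $Y$ is $\lambda_nI+\sum_{j<n}(\lambda_j-\lambda_{j+1})QP_jQ^T$ for some $Q\in O(n)$. The same combination of the above solutions is feasible and has value $f_{\mathbf m}(Y)$. ■

**Remark 3.1** The convex hull of the matrices with spectrum $\mathbf m$ is the Schur–Horn orbitope. It equals
$$\Big\{\sum_is_i\Pi_i:\ \Pi_i\in\mathbb S^n,\ \sum_i\Pi_i=I,\ \operatorname{tr}\Pi_i=n_i,\ \sum_i\Phi_i^*(\Pi_i)\succeq0\Big\}.$$
Indeed, spectral projectors satisfy these constraints. Conversely, pairing the equations of (4) with the $\Pi_i$ shows that each $X$ in this set satisfies $\langle X,Y\rangle\le f_{\mathbf m}(Y)$ for all $Y$. By (1), $X$ is in the orbitope.

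## 4 Construction of the Coefficients

In §§4.1, we solve (3) with $1+\Lambda[\![i=k]\!]$ in place of $|s_i-s_k|$. In §§4.2, we reduce the general case to this one.

### 4.1 The Basic Block

The construction combines Behrend's spheres [5] with stabilizer subspaces [16]. Extra coordinates make the stabilizers commute, as in [8]. Related constructions are the induced matchings of [4] and the composition formulas of [18].

**Lemma 4.1** *Let $N\ge4$, and let $\Lambda\le(\log N)^{O(1)}$ be a positive integer. For each $g\le\lceil\sqrt N\,\rceil$, there are real positive semidefinite matrices $\hat W_1,\dots,\hat W_N$ of order at most $\sqrt N\cdot2^{O((\log N)^{2/3}\log\log N)}$, and real matrices $\hat V_1,\dots,\hat V_N$ with $g$ columns, such that*
$$\hat V_b^T\hat W_a\hat V_b=\big(1+\Lambda[\![a=b]\!]\big)I_g .$$

**Proof:** Put
$$h=\big\lceil(\log N)^{1/3}+\log(\Lambda+1)\big\rceil,\qquad u=\Big\lceil\frac{\log N}{2h-1}\Big\rceil+2 .$$
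Choose a prime $q$ with $u2^{h+1}\le q\le u2^{h+2}$. Then $q\ge\Lambda+1$ and $q^u\ge\sqrt N$.

1) The squared norms of the points of $\{0,\dots,2^h-1\}^{2u}$ take at most $2u4^h$ values. So some sphere about the origin contains at least $2^{2h(u-1)}/(2u)$ of these points. This number is at least $N$, because $2h(u-1)\ge\log N+u$. Choose distinct points $\mathbf x_1,\dots,\mathbf x_N$ on that sphere.

Write $\mathbf x_b=\sum_{j=0}^{h-1}2^j\mathbf x_b^{(j)}$ with 0–1 vectors $\mathbf x_b^{(j)}$. For $a\ne b$,
$$\langle\mathbf x_b,\mathbf x_b-\mathbf x_a\rangle=\tfrac12\|\mathbf x_b-\mathbf x_a\|^2\ne0 .$$
Each integer $\langle\mathbf x_b^{(j)},\mathbf x_b-\mathbf x_a\rangle$ has absolute value less than $q$. Hence
$$\langle\mathbf x_b^{(j)},\mathbf x_b-\mathbf x_a\rangle\not\equiv0\pmod q\quad\text{for some }j. \tag{5}$$

2) Let $\omega=e^{2\pi\sqrt{-1}/q}$. Consider the complex space with orthonormal basis $\mathbf e_z$, $z\in\mathbb F_q^{u+h}$. For $\mathbf x=(\xi,\eta)\in\mathbb F_q^{u+h}\times\mathbb F_q^{u+h}$, define the unitary matrix
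$$\mathcal U(\mathbf x)\mathbf e_z=\omega^{\eta\cdot z}\,\mathbf e_{z+\xi}.$$
The product $\mathcal U(\mathbf x)\mathcal U(\mathbf x')$ is a scalar multiple of $\mathcal U(\mathbf x+\mathbf x')$. Moreover,
$$\mathcal U(\mathbf x)\mathcal U(\mathbf x')=\omega^{[\mathbf x,\mathbf x']}\,\mathcal U(\mathbf x')\mathcal U(\mathbf x),\qquad[\mathbf x,\mathbf x']=\eta\cdot\xi'-\eta'\cdot\xi. \tag{6}$$
Split this symplectic space as $\mathbb F_q^{2u}\oplus\mathbb F_q^{2h}$, and regard each $\mathbf x_a$ as a vector in the first summand.

Fix $b$. For $0\le j<h$, choose $\mathbf y_j\in\mathbb F_q^{2u}$ with $[\mathbf y_j,\cdot]=\langle\mathbf x_b^{(j)},\cdot\rangle$ on $\mathbb F_q^{2u}$. Define $\mathbf y_j'\in\mathbb F_q^{2h}$ as follows. Its $\xi$-part is the $j$th unit vector. The $l$th entry of its $\eta$-part is $-[\mathbf y_j,\mathbf y_l]$ for $l>j$, and zero otherwise.

Then $[\mathbf y_j',\mathbf y_l']=-[\mathbf y_j,\mathbf y_l]$, so the $h$ matrices $\mathcal U(\mathbf y_j+\mathbf y_j')$ commute. Each has a scalar $q$th power, hence at most $q$ eigenvalues. Therefore some joint eigenspace has dimension at least $q^u\ge g$. Let $R_b$ consist of $g$ orthonormal columns in it.

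Let $a\ne b$, and take $j$ as in (5). By (6), the ranges of
$$\mathcal U\big(t(\mathbf x_b-\mathbf x_a)\big)R_b\qquad(t=0,\dots,\Lambda)$$
lie in distinct eigenspaces of $\mathcal U(\mathbf y_j+\mathbf y_j')$. So they are mutually orthogonal.

3) Let $C_a=(\mathcal U(0);\mathcal U(\mathbf x_a);\dots;\mathcal U(\Lambda\mathbf x_a))$, and put
$$\hat W_a=C_aC_a^*,\qquad\hat V_b=(\Lambda+1)^{-1/2}C_bR_b .$$
If $a=b$, then $C_a^*C_bR_b=(\Lambda+1)R_b$. If $a\ne b$, then $C_a^*C_bR_b$ is a sum of $\Lambda+1$ isometries with orthogonal ranges. Thus $\hat V_b^*\hat W_a\hat V_b$ is $(\Lambda+1)I$ in the first case and $I$ in the second. Replace each complex matrix by its real representation, and keep $g$ columns of each $\hat V_b$.

The order is at most $2q^{u+h+1}$. We have $h=\Theta((\log N)^{1/3})$, $u=O((\log N)^{2/3})$ and $uh\le\frac12\log N+O((\log N)^{2/3})$. Since $\log q\le h+2+\log u$, the stated bound follows. ■

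### 4.2 Arbitrary Weights

Let $\Delta$ be the $r\times r$ matrix with entries $|s_i-s_k|$. Call a set of index pairs *blocky* if it has the form $\{(i,k):\pi(i)=\pi'(k)\}$ for two labelings $\pi,\pi'$. Such a set is a union of rectangles with disjoint row sets and disjoint column sets. So $r+2$ labels always suffice. The empty set is blocky, and so is the intersection of two blocky sets.

**Lemma 4.2** *The pairs $i\ne k$ can be partitioned into $L=O(\log^3r)$ blocky sets $\mathcal B_c$, on each of which $s_i-s_k$ has constant sign. For each $c$, there is a nonnegative matrix $H_c$ of rank one such that*

1. *$H_c\le\Delta$ in every entry;*
2. *$\Delta\le10H_c$ on $\mathcal B_c$;*
3. *on $\mathcal B_c$, the entries of $H_c$ depend only on $i$, or only on $k$.*

The proof is in the Appendix.

**Lemma 4.3** *There is a positive integer $\Lambda=O(\log^6r)$ such that $\Delta$ is a sum of $O(\log^6r)$ matrices with entries of the form*
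$$x_iy_k\big(1+\Lambda[\![(i,k)\in\mathcal B]\!]\big),\qquad\mathbf x,\mathbf y\ge\mathbf 0,\quad\mathcal B\text{ blocky}. \tag{7}$$

**Proof:** Call a matrix *elementary* if it is $\xi\eta^T$ with all entries of $\xi$ and $\eta$ in $[0,1]$. Any matrix of rank at most one with entries in $[0,1]$ is elementary. Write $\mathbf 1$ for a vector or matrix of ones. If $\xi\eta^T$ is elementary, then
$$\mathbf 1-\xi\eta^T=(\mathbf 1-\xi)\mathbf 1^T+\xi(\mathbf 1-\eta)^T$$
is a sum of two elementary matrices.

Put $H=\frac1{10L}\sum_cH_c$. On a rectangle of $\mathcal B_c$, the entries of $H_c$ are positive. With entrywise division,
$$\frac{\Delta-H}{10H_c}=\frac{\Delta-H_c}{10H_c}+\frac1{10L}\sum_{c'}\Big(\mathbf 1-\frac{H_{c'}}{10H_c}\Big). \tag{8}$$

On this rectangle, $\Delta-H_c$ has nonnegative entries of the form $\phi_i+\psi_k$. After shifting so that $\min\psi_k=0$, both $\phi$ and $\psi$ are nonnegative. So the first term on the right of (8) is a sum of two elementary matrices. Each $H_{c'}/(10H_c)$ is elementary too, since $H_{c'}\le\Delta\le10H_c$ there. Hence (8) is a sum of $J=2L+2$ elementary matrices.

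The rectangles of $\mathcal B_c$ share no rows or columns, so their vectors $\xi,\eta$ can be joined. We obtain elementary $r\times r$ matrices $G_{c1},\dots,G_{cJ}$ with
$$\Delta-H=10H_c\circ\sum_jG_{cj}\quad\text{on }\mathcal B_c .$$

Both $\Delta$ and $H$ vanish on the diagonal. Let $\chi_c$ be the indicator matrix of $\mathcal B_c$, and let $\Lambda=100LJ$. Then
$$\Delta=\frac{10}{\Lambda}\sum_{c,j}H_c\circ\Big(G_{cj}\circ(\mathbf 1+\Lambda\chi_c)+(\mathbf 1-G_{cj})\Big).$$
Each summand gives three matrices of the form (7), two of them with $\mathcal B$ empty. ■

**Proof of Proposition 3.1:** Apply Lemma 4.1 with $N=r+2$ and the $\Lambda$ of Lemma 4.3. For a term (7) with labelings $\pi,\pi'$, take the matrices $x_i\hat W_{\pi(i)}$ and $\sqrt{y_k}\,\hat V_{\pi'(k)}$. Let $W_i$ be the direct sum of the former over all the terms, and let $V_k$ be the vertical concatenation of the latter. Then $V_k^TW_iV_k=\Delta_{ik}I_g$. The number of terms is absorbed in the bound on $D$. ■

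## 5 Lower Bound for Fixed Weights

In this section, we show that the exponent $1/2$ in Theorem 3.1 cannot be reduced, even if second-order cones of unbounded dimension are allowed.

**Theorem 5.1** *Let $n=3K\mu+\nu$ with positive integers $K,\mu,\nu$, and let $s_j=n^{-4j}$. Let $\mathbf m$ consist of $\mu$ copies of $s_{2w-1}$ and $2\mu$ copies of $s_{2w}$, for $w=1,\dots,K$, followed by $\nu$ zeros. Then every formulation of $f_{\mathbf m}$ has rank*
$$\rho\ge K\sqrt{\mu\nu}\,/16 .$$

**Proof:** We divide the coordinates into $K$ groups of size $3\mu$ and a last group of size $\nu$. The idea is that rotating each of the first $K$ groups against the last one uses its own share of the cone.

1) *Points and inequalities.* Let $T=\lceil\sqrt{\mu\nu}\,\rceil\le n$, and let
$$\mathbf u_t=(\cos(\pi t/T);\sin(\pi t/T))\qquad(t=1,\dots,T).$$
For a unit vector $\mathbf u\in\mathbb R^3$, put
$$M_w(\mathbf u)=\big(s_{2w}I_3+(s_{2w-1}-s_{2w})\mathbf u\mathbf u^T\big)\otimes I_\mu .$$
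Let $X_{wt}$ be block diagonal. Its $w$th block is $M_w((\mathbf u_t;0))$, its $w'$th block is $M_{w'}((0;0;1))$ for $w'\ne w$, and its last block is zero.

Each $X_{wt}$ has spectrum $\mathbf m$. Moreover, $\langle X_{wt},P_{3\mu w'}\rangle=f_{\mathbf m}(P_{3\mu w'})$ for every $w'$.

Apply Proposition 2.1 to the epigraph. Let $a_{wt}(Q)$ correspond to the inequality $\tau\ge\langle QX_{wt}Q^T,Y\rangle$. Let $b_w(Q)$ correspond to the point $Y=QP_{3\mu w}Q^T$, $\tau=f_{\mathbf m}(Y)$. We are in the setting of §§2.2. Put
$$\bar a_w=\sum_ta_{wt},\qquad\hat a_w=\sum_{w'\ne w}\bar a_{w'}.$$

2) *The shares.* In the matrix factor, let $\bar A_w$ and $\hat A_w$ be the components of these sums, and let $A=\sum_w\bar A_w$. Let
$$\mathcal R_w=\sum_{w'\le w}\operatorname{range}\beta_{w'},\qquad p_w=\dim\mathcal R_w-\dim\mathcal R_{w-1}.$$
Then $\sum_wp_w\le d$.

Give $\mathbb R^d/\ker A$ the inner product defined by $A$. The forms $\bar A_w$ become positive semidefinite operators that sum to the identity. Let $q_w$ be the number of eigenvalues of $\bar A_w$ above $1/2$. Taking traces gives $\sum_wq_w\le2d$. The remaining eigenvectors and $\ker A$ span a subspace $\mathcal N_w\subseteq\mathbb R^d$ of codimension $q_w$. On it, $\bar A_w\preceq\hat A_w$ as quadratic forms.

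Call a second-order or exceptional factor *selected by $w$* if the component of $\hat a_w-\bar a_w$ is outside its cone. A factor of rank $\rho'$ is selected at most $2\rho'$ times. To see this, pass to the face generated by the component of $\sum_w\bar a_w$, and scale that component to the identity of the face. For each selecting $w$, the component of $\bar a_w$ then has an eigenvalue above $1/2$, while the traces sum to at most $\rho'$.

Let $l_w$ and $e_w$ be the numbers of second-order and exceptional factors selected by $w$. We have
$$\sum_w(p_w+q_w+l_w+8e_w)\le12\rho_M+2\rho_L+16\rho_E\le16\rho .$$
So it suffices to show that each summand is at least $\sqrt{\mu\nu}$. Suppose this fails for some $w$. Since $(p_w+q_w+8e_w)^2\ge2p_wq_w+54e_w$, we then have
$$l_w<T,\qquad2p_wq_w+54e_w<\mu\nu. \tag{9}$$

3) *The rotations.* For $F\in\mathbb R^{\mu\times\nu}$ and $\mathbf y\in\mathbb R^2$, let $v=(y_1F;y_2F;0)\in\mathbb R^{3\mu\times\nu}$. Let $S$ be the skew-symmetric matrix with block $v$ in the rows of group $w$ and the columns of the last group, with $-v^T$ in the transposed position, and zero elsewhere.

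For $w'<w$, $S$ commutes with $P_{3\mu w'}$, so $\partial_S\beta_{w'}=0$. Differentiating $A\beta_{w'}=0$ shows that $\partial_SA$ annihilates $\mathcal R_{w-1}$. Hence, whenever $\beta_w\mathbf c\in\mathcal R_{w-1}$,
$$A(\partial_S\beta_w)\mathbf c=-(\partial_SA)\beta_w\mathbf c=0 .$$
Such $\mathbf c$ form a subspace of codimension $p_w$, and $\ker A\subseteq\mathcal N_w$. So the requirement
$$\operatorname{range}\partial_S\beta_w\subseteq\mathcal N_w \tag{10}$$
amounts to at most $p_wq_w$ linear equations in $v$.

We also require $\partial_Sb_w=0$ in the selected exceptional factors, which adds $27e_w$ equations. Impose all these equations for $\mathbf y=(1;0)$ and $\mathbf y=(0;1)$. By (9), they have a solution $F$ with $\|F\|=1$. Fix it. By linearity, the requirements hold for every $\mathbf y$.

4) *The curvatures.* Let $X$ be one of the matrices in step 1, with $w$th block $M$, and let $P=P_{3\mu w}$. Expanding the exponential gives
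$$f_{\mathbf m}(P)-\langle X,e^{\theta S}Pe^{-\theta S}\rangle=\theta^2\operatorname{tr}(v^TMv)+O(\theta^3).$$
Divide all the curvatures by $s_{2w-1}-s_{2w}$, regard them as forms in $\mathbf y$, and put $\delta=1/(n^4-1)$. The total curvature of the pair $a_{w't},b_w$ is then
$$[\![w'=w]\!]\,\langle\mathbf u_t,\mathbf y\rangle^2+\delta\|\mathbf y\|^2. \tag{11}$$

Consider the pair $a_{wt},b_w$. In an unselected factor, $\hat a_w-a_{wt}$ is in the cone and orthogonal to $b_w$. By Lemma 2.1(1), the curvature of our pair there is at most the sum of the curvatures of the pairs $a_{w't'},b_w$ with $w'\ne w$. By (10) and Lemma 2.1(3), the same holds in the matrix factor.

By (11), these factors together contribute at most $KT\delta\|\mathbf y\|^2\le\frac12\|\mathbf y\|^2$. The selected exceptional factors contribute nothing, by Lemma 2.1(2).

So at $\mathbf y=\mathbf u_t$, the selected second-order factors contribute at least $1/2$. One of them has curvature $\kappa_t(\mathbf u_t)\ge1/(2T)$. Since $l_w<T$, the same factor serves two indices $t\ne t'$.

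In that factor $b_w$, $a_{wt}$ and $a_{wt'}$ are nonzero, and the last two are orthogonal to the first. In a second-order cone, this forces $a_{wt}$ and $a_{wt'}$ to be proportional. Hence $\kappa_t$ and $\kappa_{t'}$ are positive multiples of one positive semidefinite form $\kappa_0$ of trace 1.

Let $\mathbf u_t^\perp$ be a unit vector orthogonal to $\mathbf u_t$. By (11), $\kappa_t(\mathbf u_t^\perp)\le\delta$. Therefore $\kappa_0(\mathbf u_t^\perp)\le2T\delta$, and likewise for $t'$. Thus
$$4T\delta\ge\kappa_0(\mathbf u_t^\perp)+\kappa_0(\mathbf u_{t'}^\perp)\ge1-|\langle\mathbf u_t,\mathbf u_{t'}\rangle|\ge1-\cos\frac\pi T\ge\frac2{T^2}.$$
This gives $\delta\ge1/(2n^3)$, which is false because $n\ge4$. ■

**Corollary 5.1** *Let $n\ge6$ and $3\le r\le n$. Let $\rho(n,r)$ be the maximum, over nonincreasing $\mathbf m\in\mathbb R^n$ with at most $r$ distinct entries, of the least rank of a formulation of $f_{\mathbf m}$. Then*
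$$n\sqrt r/300\ \le\ \rho(n,r)\ \le\ n\sqrt r\cdot2^{O((\log r)^{2/3}\log\log r)} .$$

**Proof:** The upper bound follows from Theorem 3.1, and from (2) when there are fewer than three distinct weights. For the lower bound, take
$$K=\min\{\lfloor(r-1)/2\rfloor,\lfloor n/6\rfloor\}\ge r/12,\qquad\mu=\lfloor n/(6K)\rfloor\ge n/(12K).$$
Then $\nu\ge n/2$, and Theorem 5.1 gives $\rho\ge n\sqrt r/(16\sqrt{288})$. ■

## 6 Lower Bound for the Joint Epigraph

In this section, we show that no saving in order is possible for
$$\mathcal T_n=\{(Y,\boldsymbol\tau)\in\mathbb S^n\times\mathbb R^n:\ \sigma_k(Y)\le\tau_k,\ k=1,\dots,n\}.$$
By (2), this cone has a formulation of rank at most $n(2n+1)$. We give a tensor inequality in §§6.1 and the bound in §§6.2.

### 6.1 A Tensor Inequality

A tensor in a product of four Euclidean spaces can be arranged as a matrix by dividing its four indices into two pairs. We denote the three arrangements by $(12|34)$, $(13|24)$ and $(23|14)$. The next lemma is an entropic form of a rank inequality studied in [9].

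**Lemma 6.1** *Suppose the arrangement $(12|34)$ of a tensor $\Theta$ has operator norm at most 1. Suppose the other two arrangements have ranks at most $x$ and $y$. Then $\|\Theta\|^2\le xy$.*

**Proof:** Assume $\Theta\ne0$, and regard $\Theta/\|\Theta\|$ as a pure state. Let $\mathsf H$ denote the von Neumann entropy of its marginals. The eigenvalues of the marginal on $12$ are at most $\|\Theta\|^{-2}$. So
$$\log\|\Theta\|^2\le\mathsf H_{12}\le\mathsf H_1+\mathsf H_2\le\mathsf H_{13}+\mathsf H_{23}\le\log x+\log y .$$
The second inequality is subadditivity. The third is the weak monotonicity form of strong subadditivity [19]. ■

### 6.2 The Bound

**Theorem 6.1** *Let $n\ge9$ and $\nu=\lfloor n/3\rfloor$. Every formulation of $\mathcal T_n$ has rank $\rho\ge\nu(\nu-2)/20$.*

**Proof:** For a projector $P$ of rank $k$, take the inequality $\tau_k\ge\langle P,Y\rangle$. For a projector $P'$ of rank $l$, take the point $Y=P'$, $\tau_j=\min(j,l)$. Proposition 2.1 gives semialgebraic maps with
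$$\langle a(P),b(P')\rangle=\min(k,l)-\operatorname{tr}(PP'). \tag{12}$$
We will use only (12).

Put $a_k(Q)=a(QP_kQ^T)$ and $b_l(Q)=b(QP_lQ^T)$. These are orthogonal for all $k,l$, so §§2.2 applies. We may assume $\rho\le\nu^2/18$.

Throughout, $i$ ranges over the first $\nu$ indices, $j$ over the last $\nu$, and $c,c'$ over the remaining ones. Write $\partial_{st}$ for $\partial_S$ with $S=S_{st}=\mathbf e_s\mathbf e_t^T-\mathbf e_t\mathbf e_s^T$. The derivative $\partial_{st}$ annihilates every function of $QP_kQ^T$ when $s,t\le k$ or $s,t>k$. Also,
$$\partial_{ic}\partial_{c'j}-\partial_{c'j}\partial_{ic}=[\![c=c']\!]\,\partial_{ij}. \tag{13}$$

1) *Two families of ranks.* Let $k<c'$ and $l\ge c$, so that $\partial_{c'j}\alpha_k=0$ and $\partial_{ic}\beta_l=0$. Apply $\partial_{ic}$ and then $\partial_{c'j}$ to the identity $\alpha_k\beta_l=0$. By (13),
$$(\partial_{ic}\alpha_k)(\partial_{c'j}\beta_l)=[\![c=c']\!]\,(\partial_{ij}\alpha_k)\beta_l. \tag{14}$$

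Let $\mathcal Y_c$ be the span of the columns of all $\partial_{ic}\alpha_k$ with $k<c$. Let $\mathcal Z_c$ be the span of the columns of all $\partial_{cj}\beta_l$ with $l\ge c$. Let $x_c$ be the rank of the inner product on $\mathcal Y_c\times\mathcal Z_c$.

For each $c$, choose $x_c$ vectors in each of these two spaces with a nonsingular matrix of inner products. By (14), $\mathcal Y_c\perp\mathcal Z_{c'}$ for $c<c'$. So the matrix of all the inner products is block triangular and nonsingular. Hence $\sum_cx_c\le d$.

Define $y_c$ in the same way with $\alpha$ and $\beta$ interchanged. Then $\sum_cy_c\le d$. Interchanging $\alpha$ and $\beta$ in (14), transposing, and using $\partial_{ij}(\alpha_k\beta_l)=0$, we get
$$(\partial_{ij}\alpha_k)\beta_l=-(\partial_{cj}\alpha_k)(\partial_{ic}\beta_l)\qquad(l<c\le k). \tag{15}$$

2) *A tensor of large norm.* Fix $c$ with $\nu+2\le c\le n-\nu-1$. There are at least $\nu-2$ such values. Consider the pair $a_{c-1},b_c$ and the directions $S=\sum v_{ij}S_{ij}$. By (12),
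$$\langle a_{c-1}(Q),b_c(Qe^{\theta S})\rangle=\|(I-P_c)e^{-\theta S}P_{c-1}\|^2=\theta^2\|v\|^2+O(\theta^3).$$
So the curvatures of the factors, as forms in $v$, sum to the identity on $\mathbb R^{\nu\times\nu}$.

A second-order factor contributes nothing. This is clear if one of the two components vanishes at $Q$. Otherwise, near $Q$ they are positive multiples of $(1;\mathbf n)$ and $(1;-\mathbf n)$ for a unit vector $\mathbf n(Q)$. This vector is determined by $b_c$, so $\partial_{ic}\mathbf n=0$ near $Q$. It is also determined by $a_{c-1}$, so $\partial_{cj}\mathbf n=0$ near $Q$. By (13), $\partial_{ij}\mathbf n=0$, and Lemma 2.1(2) gives $\kappa=0$.

The curvature of an exceptional factor has rank at most 27, by Lemma 2.1(2). It is bounded by the identity, so its trace is at most 27. These traces total at most $9\rho\le\nu^2/2$.

For the matrix factor, define
$$\Theta(i,j,\xi,\eta)=\xi^T(\partial_{ij}\alpha_{c-1})\beta_c\,\eta=-\xi^T\alpha_{c-1}(\partial_{ij}\beta_c)\,\eta\qquad(\xi,\eta\in\mathbb R^d). \tag{16}$$
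By Lemma 2.1(3) and the above, the arrangement $(12|34)$ of $\Theta$ has operator norm at most 1, and
$$\|\Theta\|^2\ge\nu^2/2. \tag{17}$$

3) *An upper bound on the norm.* By (14), the arrangement $(13|24)$ has rank at most $x_c$. Define
$$\mathcal E=\Big\{\xi:\ \alpha_{c-1}\xi\in\sum_{k\ge c+1}\operatorname{range}\alpha_k\Big\},\qquad\mathcal G=\Big\{\eta:\ \beta_c\eta\in\sum_{l\le c-2}\operatorname{range}\beta_l\Big\}.$$
Let $p_c$ and $q_c$ be their codimensions. We have
$$p_c\le\dim\sum_{k\ge c-1}\operatorname{range}\alpha_k-\dim\sum_{k\ge c+1}\operatorname{range}\alpha_k .$$
So $\sum_cp_c\le2d$, and similarly $\sum_cq_c\le2d$.

For $\xi\in\mathcal E$, write $\alpha_{c-1}\xi=\sum_{k\ge c+1}\alpha_k\xi_k$ with $\xi_k$ linear in $\xi$. Use the second expression in (16), and then (15) with $c+1$ in place of $c$:
$$\Theta(i,j,\xi,\eta)=\sum_k\xi_k^T(\partial_{ij}\alpha_k)\beta_c\eta=-\Big\langle\sum_k(\partial_{c+1,j}\alpha_k)\xi_k,\ (\partial_{i,c+1}\beta_c)\eta\Big\rangle .$$
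So on $\mathcal E\times\mathbb R^d$, the arrangement $(23|14)$ has rank at most $y_{c+1}$.

For $\eta\in\mathcal G$, write $\beta_c\eta=\sum_{l\le c-2}\beta_l\eta_l$ with $\eta_l$ linear in $\eta$. The first expression in (16), and (15) with $c-1$ in place of $c$, give
$$\Theta(i,j,\xi,\eta)=-\Big\langle(\partial_{c-1,j}\alpha_{c-1})\xi,\ \sum_l(\partial_{i,c-1}\beta_l)\eta_l\Big\rangle .$$
So on $\mathbb R^d\times\mathcal G$, the same arrangement has rank at most $y_{c-1}$.

Split $\Theta$ orthogonally into its restrictions to $\mathcal E\times\mathbb R^d$, $\mathcal E^\perp\times\mathcal G$ and $\mathcal E^\perp\times\mathcal G^\perp$. Restriction increases neither ranks nor operator norms. Lemma 6.1 applies to the first two parts. The third, arranged as $(12|34)$, is a contraction of rank at most $p_cq_c$. Therefore
$$\|\Theta\|^2\le x_c(y_{c+1}+y_{c-1})+p_cq_c\le\tfrac14(x_c+y_{c+1}+y_{c-1}+p_c+q_c)^2 .$$

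Combine this with (17), take square roots, and sum over $c$. We obtain
$$(\nu-2)\,\nu/\sqrt2\le7d/2\le14\rho .$$
Since $14\sqrt2<20$, the theorem is proved. ■

A set defined by $M$ weighted eigenvalue inequalities in $\mathbb S^n$, with the origin in its interior, has a semidefinite formulation of size $M+O(n^2)$ [22, Proposition 4.3]. The quadratic term is necessary.

**Corollary 6.1** *Let $n\ge9$. There are nonincreasing integer vectors $\mathbf m^1,\dots,\mathbf m^n\in\mathbb R^{2n+1}$, with entries of absolute value at most $n+1$, and positive numbers $\gamma_k$, such that every formulation of*
$$C=\{Y\in\mathbb S^{2n+1}:\ f_{\mathbf m^k}(Y)\le\gamma_k,\ k=1,\dots,n\}$$
*has rank at least $\lfloor n/3\rfloor(\lfloor n/3\rfloor-2)/20$.*

**Proof:** Let $\mathbf 1_k\in\mathbb R^n$ have $k$ ones followed by zeros. Let $\mathbf g=(-1;-2;\dots;-(n+1))$ and $t_l=-l(l+1)/(2n+2)$, so that $(\mathbf 1_l;t_l)$ is orthogonal to $\mathbf g$. Put
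$$\bar{\mathbf m}^k=\mathbf g-(\mathbf 1_k;0),\qquad\bar{\mathbf x}^l=\mathbf g+(\mathbf 1_l;t_l).$$
The vectors $\mathbf m^k=(\mathbf 1_k;\bar{\mathbf m}^k)$ and $\mathbf x^l=(\mathbf 1_l;\bar{\mathbf x}^l)$ are nonincreasing. Their inner product is $\|\mathbf g\|^2+k(k+1)/2$, which does not depend on $l$. Call it $\gamma_k$.

Let $P$ and $P'$ be projectors of ranks $k$ and $l$ in $\mathbb S^n$. The matrix $Y=P'\oplus\operatorname{Diag}\bar{\mathbf x}^l$ lies in $C$. By (1), the inequality $\langle P\oplus\operatorname{Diag}\bar{\mathbf m}^k,\,\cdot\,\rangle\le\gamma_k$ is valid on $C$. Its slack at $Y$ is $\min(k,l)-\operatorname{tr}(PP')$, which vanishes for $P'=P$. So Proposition 2.1 gives (12), and the proof of Theorem 6.1 applies. ■

## 7 Conclusion and Future Research

We have determined the worst-case rank of exact symmetric cone formulations of weighted eigenvalue sums, up to a factor $r^{o(1)}$. One sum with arbitrary fixed nonincreasing weights costs $n^{3/2+o(1)}$ in the worst case, while all the partial sums together cost $\Theta(n^2)$.

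Several questions remain open. The factor $r^{o(1)}$ in Theorem 3.1 is large, and a practical version would need a smaller solution of (3). The weights in Theorem 5.1 decrease exponentially, and we have no superlinear lower bound for equally spaced weights. Finally, when only $k\le n/2$ weights are nonzero, Theorem 5.1 with $\mu=1$ gives $\Omega(k\sqrt n)$ for $k\ge3$, and Theorem 3.1 gives $n\,k^{1/2+o(1)}$. These do not match when $k$ is much smaller than $n$.

## Appendix

In this section, we prove Lemma 4.2. We start from a one-dimensional well-separated pair decomposition, in the sense of [10].

A *cell* is an interval $A=[a\ell,(a+1)\ell)$, where $a$ is an integer and $\ell$ is an integer power of 2. Let $3A$ and $5A$ be the concentric half-open intervals of lengths $3\ell$ and $5\ell$. Let $\#A$ be the number of points $s_i$ in $5A$.

1) *Partners.* For $i\ne k$, take the largest $\ell$ for which the indices of the cells $A\ni s_i$ and $B\ni s_k$ differ by at least 5 in absolute value. At length $2\ell$ they differ by at most 4. So the offset of $B$ from $A$ is one of $\pm5,\dots,\pm9$.

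We call $A$ and $B$ *partners*. Every pair of points in $A\times B$ leads to the same partners. The intervals $5A$ and $5B$ are disjoint, and $\Delta_{ik}\le10\ell$.

We treat the pairs with $\#A\le\#B$. The pairs with $\#B<\#A$ are treated in the same way, with rows and columns interchanged. Call a cell $A$ *light* if it has a partner $B$ with $\#A\le\#B$.

2) *Colors.* Let $N_j(\ell)$ be the number of points within distance $\ell$ of $s_j$. Suppose $s_j\in3A$, where $A$ is light, has length $\ell$, and has partner $B$ with $\#A\le\#B$. Then
$$N_j(\ell)\le\#A,\qquad N_j(16\ell)\ge\#A+\#B\ge2N_j(\ell).$$
Since $1\le N_j\le r$, this happens for at most $4\log r$ lengths $\ell$. So $s_j$ lies in $3A$ for at most $12\log r$ light cells $A$.

The sets $\{j:s_j\in3A\}$ are intervals of indices. Hence the light cells can be colored greedily with $O(\log r)$ colors so that cells of one color have disjoint index sets.

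Fix a color, and number its cells with distinct integers from $1,\dots,r$. Let $\iota(j)$ be the number of the cell $A$ of this color with $s_j\in3A$. If there is none, let $\iota(j)=0$.

3) *Classes.* Suppose the light cell $A$ of a pair $(i,k)$ has this color. Then $\iota(i)\ne\iota(k)$, because $s_k\notin3A$. Classify the pairs by

- the color of $A$;
- the offset of $B$ from $A$;
- the highest binary position $t$ at which $\iota(i)$ and $\iota(k)$ differ;
- the digit $\varepsilon$ of $\iota(i)$ in that position.

There are $O(\log^2r)$ classes. The offset fixes the sign of $s_i-s_k$.

For a given class, let $x_i$ be the length of $A$ if $s_i$ lies in a cell $A$ of the given color whose number has digit $\varepsilon$ in position $t$. Otherwise let $x_i=0$. Let $y_k=1$ if the digit of $\iota(k)$ in position $t$ differs from $\varepsilon$, and $y_k=0$ otherwise.

If $x_iy_k>0$, then $s_k\notin3A$, so $\Delta_{ik}\ge x_i$. Thus $\mathbf x\mathbf y^T\le\Delta$ in every entry. On the class, $y_k=1$ and $\Delta_{ik}\le10x_i$. So $\mathbf x\mathbf y^T$ has the three required properties on every subset of the class.

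4) *Blocky sets.* Consider the pairs with a given color and offset. In a nonempty row $i$, the color determines $A$, and the offset then determines $B$. So the columns in that row form an interval of indices.

Such an interval is a disjoint union of dyadic intervals of indices, at most two of each length. Fix a length, and fix whether the first or the second interval of that length is meant. Label row $i$ by that interval, or by a dummy label if there is none. Label column $k$ by the dyadic interval of that length containing $k$. This partitions the pairs with the given color and offset into $O(\log r)$ blocky sets.

The conditions on $t$ and $\varepsilon$ also define a blocky set. They prescribe one digit of $\iota(i)$ and one of $\iota(k)$, and require the higher digits to agree. Intersecting, we split each class into $O(\log r)$ blocky sets. Discarding the empty ones leaves $O(\log^3r)$ sets in all. ■
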